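# NON-NEGATIVE INERTIA ACCELERATES THE KRASNOSEL'SKIĬ-MANN ITERATION UNDER AN ERROR BOUND: THE SHARP EXPONENT 4/3

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much non-negative inertial factors can speed up the Krasnosel'skiĭ-Mann iteration for non-expansive operators on real Hilbert spaces that satisfy a linear error bound with a known constant $\kappa$. Without inertia, or with one-step inertia however it is chosen, relative accuracy $\varepsilon$ costs at least of the order of $\kappa^2\log(1/\varepsilon)$ iterations in the worst case. We give a multi-step iteration with non-negative, iterate-free factors, stored in four vectors, that needs $O(\kappa^{4/3}\log(1/\varepsilon))$ iterations for every such operator. We also prove that no choice of non-negative factors improves this order, whatever their size, memory or dependence on the iterates.

**Keywords.** Error bound; Inertial factors; Krasnosel'skiĭ-Mann iteration; Linear convergence; Non-expansive operator.

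## 1. INTRODUCTION

Let $T$ be a non-expansive operator on a real Hilbert space $\mathscr H$, with a nonempty fixed point set $F$. The Krasnosel'skiĭ-Mann (KM) iteration [1, 2] approaches $F$ by repeatedly averaging a point with its image. Its inertial version, due to Alvarez and Attouch [3] for resolvents and to Maingé [4] in general, starts from $x_{-1}=x_0$ and reads

$$y_k=x_k+t_k(x_k-x_{k-1}),\qquad x_{k+1}=(1-\alpha_k)y_k+\alpha_kT(y_k),\tag{1.1}$$

with inertial factors $t_k\ge0$. Much work has gone into allowing larger factors while keeping weak convergence; see [5, 6, 7] and the paper of Dong and Luo [8], which is our starting point. Dong and Luo favor conditions that do not involve the iterates. They point out that it is unclear how to select $c$ in the alternative rule $t_k\|x_k-x_{k-1}\|^2\le c/(k+1)^2$.

Large factors are wanted because they are expected to make the iteration faster. We therefore ask how much speed non-negative factors can deliver. We work under the standard assumption for linear convergence, the error bound

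$$d(y):=\operatorname{dist}(y,F)\le\kappa\|y-T(y)\|,\qquad\forall\,y\in\mathscr H,\tag{1.2}$$

where $\kappa\ge1$. We allow inertia along all earlier steps, as in the multi-step schemes of [9, 10]:

$$y_k=x_k+\sum_{i=0}^{k-1}t_{k,i}(x_{k-i}-x_{k-i-1}),\qquad x_{k+1}=(1-\alpha_k)y_k+\alpha_kT(y_k),\tag{1.3}$$

where $t_{k,i}\ge0$ and $\alpha_k\ge0$.

The KM iteration needs of the order of $\kappa^2$ steps to halve $d(x_k)$. We prove that the best possible order for (1.3) is $\kappa^{4/3}$.

- Theorem 3.1 attains this order for every non-expansive $T$ satisfying (1.2), with factors that depend only on $\kappa$ and on the lag $i$. The operator may be nonlinear and nonsmooth, and $F$ need not be a singleton.
- Theorem 3.2 gives, for each $\kappa\ge125$, one linear operator and one starting point for which no sequence of the form (1.3) does better in order.

Our method departs from [3–8] in two ways. It uses more than one earlier step, and it gives up convergence for arbitrary non-expansive operators. Propositions 3.1 and 3.2 show that iterate-free factors must do both in order to beat $\kappa^2$.

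To our knowledge, non-negative inertia was not previously known to improve the order of the worst-case rate for this class. Methods outside (1.3), such as the restarted Halpern iteration, remain faster. Our absolute constants are not optimized, and we make no claim about numerical performance.

## 2. PRELIMINARIES

This section recalls the known rates and fixes our tools. An operator $T:\mathscr H\to\mathscr H$ is non-expansive if it is $1$-Lipschitz, and then $F$ is closed and convex. The letter $C$ denotes positive absolute constants, which may change from line to line.

**Earlier results.** For $t_k\equiv0$ and $\alpha_k\equiv1/2$, we have $d(x_{k+1})^2\le d(x_k)^2-\frac14\|x_k-T(x_k)\|^2$. Under (1.2), this gives the known estimate (see [11])

$$d(x_k)\le\Big(1-\frac1{4\kappa^2}\Big)^{k/2}d(x_0).\tag{2.1}$$

For constant parameters, the convergence condition for (1.1) in [7] is $\alpha(1-t+2t^2)<(1-t)^2$, and the bounds in [8] are comparable. Linear rates for quasi-contractions are also proved in [7], where it is observed that inertia can worsen them. Poon and Liang [12] traced failures of inertia to spiralling trajectories.

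Halpern's iteration satisfies $\|x_k-T(x_k)\|\le2d(x_0)/(k+1)$ [13], so it halves $d$ in $O(\kappa)$ steps. See [14, 15] for restarted methods based on anchoring or averaging. These methods move back towards earlier iterates, which (1.3) does not allow. For min-max problems, negative momentum yields a local exponent $3/2$ [16], and negative step sizes can yield optimal rates [17]. Lower bounds for stationary methods with finite memory appear in [18].

**Monotone pairs.** By Minty's theorem [19], the set

$$M:=\Big\{\Big(\frac{y+T(y)}2,\frac{y-T(y)}2\Big):y\in\mathscr H\Big\}$$

is maximal monotone, and $\{x+\tau u:(x,u)\in M\}=\mathscr H$ for every $\tau>0$. It contains $F\times\{0\}$. Since $(I+T)/2$ does not increase $d$, (1.2) implies

$$d(x)\le2\kappa\|u\|,\qquad\forall\,(x,u)\in M.\tag{2.2}$$

**Filters.** For a sequence $a=(a_k)_{k\in\mathbb Z}$ in $\mathscr H$, put $(wa)_k:=a_{k-1}$ and $\Delta:=1-w$. A real power series $G(w)$ with absolutely summable coefficients acts on sequences by convolution. We write $\|\cdot\|_p$ for the norm of $\ell^p(\mathbb Z;\mathscr H)$. Parseval's identity gives

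$$\langle Ga,a\rangle=\int\operatorname{Re}G\,\|\hat a\|^2,\qquad\|Ga\|_2^2=\int|G|^2\|\hat a\|^2,$$

with normalized integrals over $|w|=1$. For this way of analyzing algorithms, compare [20].

For $L>0$, the filter $P=(1+L\Delta)^{-1}$ has the coefficients $L^j/(L+1)^{j+1}$. Their sum is $1$, and the sum of their squares is $1/(2L+1)$. On $|w|=1$ we have $\operatorname{Re}\Delta=|\Delta|^2/2$. Hence

$$L\Delta P=1-P,\qquad\operatorname{Re}P\ge|P|^2,\qquad|1-P|\le1,\qquad\|Pa\|_2\le L^{-1/2}\|a\|_1.\tag{2.3}$$

**Harmonic measure.** We use two facts from [21, Chapter 4]. Let $\Omega$ be a domain in the Riemann sphere with non-polar boundary, and let $\omega$ be its harmonic measure at $\zeta\in\Omega$. If $v$ is subharmonic in $\Omega$ and upper semicontinuous on $\overline\Omega$, then $v(\zeta)\le\int v\,d\omega$. Also, enlarging the domain does not decrease the harmonic measure of a common part of the two boundaries.

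## 3. MAIN RESULTS

We first state the method and prove its rate. The lower bounds follow.

---

**Algorithm 1** An inertial KM iteration with delayed inertia

**Step 0** Take $x_0\in\mathscr H$ and a small $\theta>0$. Put $L:=\kappa/\theta$, $\ell:=L^{2/3}$ and $p^1_0=p^2_0=p^3_0=m_0=0$.

**Step 1** For $k=0,1,\dots$, compute

$$y_k=x_k+\theta m_k,\qquad x_{k+1}=\tfrac12\big(y_k+T(y_k)\big),\qquad p^0_{k+1}=x_{k+1}-x_k,$$

$$p^j_{k+1}=\frac{Lp^j_k+p^{j-1}_{k+1}}{L+1}\quad(j=1,2,3),\qquad m_{k+1}=\frac{\ell m_k+p^2_{k+1}+3p^3_{k+1}}{\ell+1}.$$

---

Set $x_k:=x_0$ for $k<0$, and

$$P:=(1+L\Delta)^{-1},\qquad Q:=(1+\ell\Delta)^{-1},\qquad K:=wQ(P^2+3P^3).$$

Then $m_{k-1}=(K\Delta x)_k$. Thus Algorithm 1 is (1.3) with $\alpha_k=1/2$ and $t_{k,i}=t_i$, where $\sum t_iw^i=\theta Q(P^2+3P^3)$. These factors are positive, and their sum is $4\theta$.

The idea is as follows. On oscillations whose period lies between $\ell$ and $L$, the filter $K\Delta$ is roughly $L^{-2}(\Delta^{-1}-\ell)$. The first term only changes the phase, while the second damps at the rate $\ell/L^2$. Faster oscillations are damped by the KM step at a rate of order at least $\ell^{-2}$, and the choice $\ell^3=L^2$ balances the two rates. Slow oscillations are amplified, so the error bound must be used to exclude them.

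We need two lemmas. The first passes the error bound to averages. It combines the transportation formula with the Brøndsted-Rockafellar property of enlargements; see [22].

**Lemma 3.1.** *Assume (1.2). Let $(\bar x,\bar u)=\sum\phi_j(x_j,u_j)$ be a finite convex combination of points of $M$, and put $e:=\sum\phi_j\langle u_j,x_j\rangle-\langle\bar u,\bar x\rangle$. Then $e\ge0$,*

$$\langle\bar u,\bar x-z\rangle\ge-e\quad\forall\,z\in F,\qquad\text{and}\qquad d(\bar x)^2\le8\kappa^2\|\bar u\|^2+16\kappa e.$$

*Proof.* For $(x',u')\in M$, monotonicity gives

$$0\le\sum\phi_j\langle u_j-u',x_j-x'\rangle=e+\langle\bar u-u',\bar x-x'\rangle.$$

The choice $(x',u')=(z,0)$ proves the first inequality. Next, choose $(x',u')\in M$ with $x'+2\kappa u'=\bar x+2\kappa\bar u$. Then $\|\bar x-x'\|^2\le2\kappa e$, so $e\ge0$. By (2.2),

$$d(\bar x)\le\|\bar x-x'\|+2\kappa\|u'\|\le2\sqrt{2\kappa e}+2\kappa\|\bar u\|.$$

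Squaring gives the second inequality. □

The second lemma is a calculation, which is carried out in the Appendix. Put $\lambda:=2L/(2L+1)$ and $\rho_i:=(1-\lambda)\lambda^i$.

**Lemma 3.2.** *Let $L$ exceed a suitable absolute constant, and let $\ell=L^{2/3}$. Then, on $|w|=1$,*

$$|1-P|^2\Big(\frac1{2\ell^2}+\frac{|P|^2}{2L}-\frac{12|P|^4}L\Big)-2|\Delta|^2\le-\operatorname{Re}(K\Delta)\le\frac CL|1-P|^2.\tag{3.1}$$

*Moreover, the coefficients $c_j$ of $K\Delta$ satisfy $\sum_{j>i}|c_j|\le C\rho_i$ for all $i\ge0$.*

**Theorem 3.1.** *There are absolute constants $\theta_0\in(0,1/8]$ and $C_0$ with the following property. If $T$ is non-expansive and satisfies (1.2), and $0<\theta\le\theta_0$, then the sequence $\{x_k\}$ of Algorithm 1 converges in norm to some $x^*\in F$, and*

$$\|x_k-x^*\|\le C_0\exp\Big(-\frac{\theta^{7/3}}{C_0}\cdot\frac k{\kappa^{4/3}}\Big)\,d(x_0),\qquad k\ge0.$$

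*Proof.* Since $L\ge1/\theta$, Lemma 3.2 applies when $\theta_0$ is small. None of the constants $C$ below depends on $\theta$.

For $k\ge1$, put $u_k:=y_{k-1}-x_k$. Then $(x_k,u_k)\in M$ and

$$u_k=-(sx)_k,\qquad s:=(1-\theta K)\Delta.$$

For $z\in F$, define

$$E_k(z):=\|x_k-z\|^2+\sum_{i\ge0}\rho_i\|x_{k-i}-z\|^2,\qquad E_k^*:=\min_{z\in F}E_k(z).$$

Fix $z\in F$ and integers $0\le n<N$. After a translation, we may assume that $z=0$. Write $E_k=E_k(0)$ and $S^2:=\max_{n\le k\le N}E_k$.

*Step 1: truncation.* Let $\chi$ be the indicator of $\{n+1,\dots,N\}$, and put $\xi:=\chi x$ and $\eta:=\chi u$. Since $(0,0)\in M$, we have $(\xi_k,\eta_k)\in M$ for all $k\in\mathbb Z$. Moreover,

$$\eta=-s\xi+f,\qquad f=x_n\delta_{n+1}-x_N\delta_{N+1}-\theta g,\qquad g_k=\sum_jc_j(\chi_{k-j}-\chi_k)x_{k-j},$$

where $\delta_j$ is the unit impulse at time $j$. A term of $g_k$ vanishes unless $k-j\le n<k$ or $k-j\le N<k$. By Lemma 3.2 and the Cauchy-Schwarz inequality,

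$$\|g\|_1\le C\sum_i\rho_i\big(\|x_{n-i}\|+\|x_{N-i}\|\big)\le CS.$$

Since $\|\xi\|_\infty\le S$ and $\xi_{N+1}=0$, it follows that

$$\|f\|_1\le CS,\qquad\langle f,\xi\rangle\le\sqrt{E_n}\,S+C\theta S^2.\tag{3.2}$$

*Step 2: an energy inequality.* Put $h:=(1-P)\xi$ and

$$D:=\langle\eta,\xi\rangle,\qquad A:=\frac{\|Ph\|_2^2}L,\qquad B:=\frac{\|P^2h\|_2^2}L,\qquad R:=D+\theta A+S^2.$$

Monotonicity gives $D\ge0$, and clearly $B\le A$. We have

$$\langle f,\xi\rangle=D+\tfrac12\|\Delta\xi\|_2^2-\theta\langle K\Delta\xi,\xi\rangle.$$

Apply Parseval's identity, the lower bound in (3.1), and (3.2). Since $\theta\le1/8$ and $\|\Delta\xi\|_2\ge\|x_N\|$, we obtain

$$D+\frac\theta2A+\frac14\|x_N\|^2+\frac\theta{2\ell^2}\|h\|_2^2\le12\theta B+\sqrt{E_n}\,S+C\theta S^2.\tag{3.3}$$

*Step 3: the error bound gives $B\le CR$.* Put $\bar\xi:=P^2\xi$ and $\bar\eta:=P^2\eta$. By (2.3), $\Delta\bar\xi=Ph/L$. Therefore

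$$\bar\eta=-s\bar\xi+P^2f=-\frac{Ph}L+r,\qquad r:=\frac{\theta KPh}L+P^2f.$$

From $|K|\le4$, (2.3), (3.2) and $\kappa=\theta L$, we get

$$L\|r\|_2^2\le C(\theta^2A+S^2)\le CR,\qquad\kappa\|\bar\eta\|_2^2\le2\theta A+2\theta L\|r\|_2^2\le CR.\tag{3.4}$$

Each $(\bar\xi_k,\bar\eta_k)$ is a convex combination of finitely many points of $M$. Let $e_k$ be the corresponding number from Lemma 3.1. As the coefficients of $P^2$ sum to one,

$$\sum_ke_k=D-\langle\bar\eta,\bar\xi\rangle=D+\langle s\bar\xi,\bar\xi\rangle-\langle P^2f,\bar\xi\rangle.$$

The last term is at most $\|f\|_1S$ in absolute value. The upper bound in (3.1) and $1/L\le\theta$ now give

$$\sum_ke_k\le D+\frac A{2L}+C\theta B+CS^2\le CR.$$

Let $z_k$ be the projection of $\bar\xi_k$ onto $F$, and put $\mathbf z:=(z_k)$. Lemma 3.1 and (3.4) yield

$$\|\bar\xi-\mathbf z\|_2^2\le8\kappa^2\|\bar\eta\|_2^2+16\kappa\sum_ke_k\le C\kappa R.\tag{3.5}$$

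Since $F$ is closed and convex, $(P\mathbf z)_k\in F$ for every $k$. Lemma 3.1 therefore gives $-\langle\bar\eta,\bar\xi-P\mathbf z\rangle\le\sum e_k$. As $\bar\xi-P\mathbf z=P^2h+P(\bar\xi-\mathbf z)$, we deduce from (3.4) and (3.5) that

$$-\langle\bar\eta,P^2h\rangle\le\sum_ke_k+\|\bar\eta\|_2\|\bar\xi-\mathbf z\|_2\le CR.$$

Finally, $\operatorname{Re}P\ge|P|^2$ shows that

$$B\le\frac1L\langle Ph,P^2h\rangle=\langle r-\bar\eta,P^2h\rangle\le C\sqrt{RB}+CR.$$

Hence $B\le CR$. Insert this in (3.3). When $\theta_0$ is small, the term $C\theta(D+\theta A)$ is absorbed by the left side, and

$$D+\theta A+\|x_N\|^2+\frac\theta{\ell^2}\|h\|_2^2\le4\sqrt{E_n}\,S+C\theta S^2.\tag{3.6}$$

*Step 4: stability.* Using (3.6) with any $k\in(n,N]$ in place of $N$, we see that its right side bounds $\|x_k\|^2$. Since the weights $\rho_i$ are geometric,

$$S^2\le E_n+2\max_{n<k\le N}\|x_k\|^2\le E_n+8\sqrt{E_n}\,S+C\theta S^2.$$

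Decrease $\theta_0$ so that this last $C\theta$ is at most $1/10$. Then $S\le10\sqrt{E_n}$. We have proved

$$E_k(z)\le100E_n(z),\qquad k\ge n,\quad z\in F.\tag{3.7}$$

It now follows from (3.6) that $R\le CE_n$ and $\|h\|_2^2\le C\theta^{-1}\ell^2E_n$.

*Step 5: summability.* For $n<k\le N$ and $i\ge0$, write

$$x_{k-i}-z_k=(x_{k-i}-\xi_{k-i})+\big((w^i-P^2)\xi\big)_k+(\bar\xi_k-z_k).$$

The first term vanishes unless $k-i\le n$, so

$$\sum_{k=n+1}^N\sum_i\rho_i\|x_{k-i}-\xi_{k-i}\|^2\le\sum_{k>n}\lambda^{k-n}E_n=2LE_n.$$

For the second term, use $w^i-P^2=(w^i+P)(1-P)+(w^i-1)P$ and $|w^i-1|\le i|\Delta|$. Together with (2.3), these give

$$\|(w^i-P^2)\xi\|_2\le(2+i/L)\|h\|_2,$$

and $\sum_i\rho_i(2+i/L)^2\le C$. The third term is controlled by (3.5). Therefore

$$\sum_{k=n+1}^NE_k(z_k)\le C\big(LE_n+\|h\|_2^2+\kappa R\big)\le C\theta^{-1}\ell^2E_n.$$

Since $N$ and $z$ were arbitrary,

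$$\sum_{k>n}E_k^*\le C_1\theta^{-1}\ell^2E_n^*,\qquad n\ge0,$$

with an absolute constant $C_1$.

*Step 6: the rate.* We finish with the classical argument of Datko. Put $N_0:=\lceil400C_1\theta^{-1}\ell^2\rceil$. Some $k\in(n,n+N_0]$ satisfies $E_k^*\le E_n^*/400$, so (3.7) gives $E_{n+N_0}^*\le E_n^*/4$. As $E_0^*=2d(x_0)^2$,

$$E_k^*\le200\cdot4^{-\lfloor k/N_0\rfloor}d(x_0)^2.$$

By (3.7), $\|x_j-x_k\|\le11\sqrt{E_k^*}$ for $j\ge k$. Hence $\{x_k\}$ converges. Its limit lies in $F$ because $d(x_k)^2\le E_k^*$. The stated estimate follows from $\theta^{-1}\ell^2=\theta^{-7/3}\kappa^{4/3}$. □

**Remark 3.1.** It suffices that (1.2) hold on the ball of radius $Cd(x_0)$ about $x_0$. Indeed, the proof uses (1.2) only at the points $x'+u'$ of Lemma 3.1. With $z=0$, we have $\langle x',u'\rangle\ge0$, and the formula for $\bar\eta$ gives $\|\bar\eta\|_\infty\le CS/L$. Thus

$$\|x'+u'\|\le\|\bar\xi_k+2\kappa\bar\eta_k\|\le CS.$$

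Since $\|x_N\|\le\|y_{N-1}\|\le C\sqrt{E_{N-1}}$, induction on $N$ gives $S\le C\sqrt{E_n}$ before (1.2) is invoked. Only minimizers $z$ of $E_n$ are needed. By the case $n=0$, they satisfy $E_n(z)\le200d(x_0)^2$ and $\|z-x_0\|\le Cd(x_0)$.

Theorem 3.1 therefore covers piecewise affine non-expansive operators on $\mathbb R^p$ with a fixed point, since these satisfy an error bound on bounded sets [23].

We turn to the lower bounds. Call $q_n$ a *forward polynomial of order $n$* if it arises from a recursion

$$q_0=1,\qquad q_{k+1}(\zeta)=q_k(\zeta)+\zeta\sum_{j=0}^kb_{k,j}q_j(\zeta),\qquad b_{k,j}\ge0.\tag{3.8}$$

Let $\mu$ be a probability measure on the circle $\mathcal C:=\{\zeta:|1+\zeta|=1\}$. Regard the complex space $L^2(\mu)$ as a real Hilbert space, and let $T_\mu$ be multiplication by $1+\zeta$. This is a linear isometry.

In (1.3), induction shows that $x_{k+1}-x_k$ lies in the convex cone generated by the vectors $T(y_j)-y_j$, $j\le k$. So do $x_{k+1}-y_k$ and $y_{k+1}-y_k$. Hence, for $T=T_\mu$ and $x_0=1$, every $x_n$ is a forward polynomial of order $n$, however the parameters were selected.

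**Lemma 3.3.** *Let $q$ be a forward polynomial.*

(i) *The function $a\mapsto a^{-1}\log q(a)$ is non-increasing on $(0,\infty)$.*

(ii) *If $m\ge2$ is an integer, $a=\operatorname{Re}\zeta>0$ and $|\zeta|^2\le2(1-1/m)a^2$, then $|q(\zeta)|^2\le q(2a/m)^m$.*

*Proof.* (i) Let $0<\tau\le1$. We show by induction that $q_k(a)^\tau\le q_k(\tau a)$. By concavity, and since $1\le q_j(a)\le q_k(a)$ for $j\le k$,

$$q_{k+1}(a)^\tau\le q_k(a)^\tau+\tau a\sum_jb_{k,j}q_k(a)^{\tau-1}q_j(a)\le q_k(a)^\tau+\tau a\sum_jb_{k,j}q_j(a)^\tau\le q_{k+1}(\tau a).$$

(ii) Give the integer interval $[j,k]$ the weight $b_{k,j}$. By (3.8),

$$q_n(\zeta)=\sum_Ib^I\zeta^{|I|},$$

where $I$ runs over the families of pairwise disjoint intervals in $[0,n-1]$, and $b^I$ is the product of their weights. Thus $q$ is the weighted independence polynomial of an interval graph.

Expand $q(\zeta)q(\bar\zeta)$ and $q(2a/m)^m$. As is usual for such polynomials, group the terms by the multiset $U$ of all intervals that occur. All terms of the second expansion are non-negative, so it suffices to compare the contributions of each $U$ that occurs in the first.

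Such a $U$ covers no point three times. Its intersection graph, in which a repeated interval gives two adjacent vertices, is therefore a forest. Indeed, in a cycle, the smallest right endpoint would lie in three intervals.

The ordered splittings of $U$ into $m$ families of disjoint intervals correspond to the proper $m$-colorings of this forest. Each splitting is counted $2^\nu$ times, where $\nu$ is the number of repeated intervals. Apart from the common factor $2^{-\nu}b^U$, both contributions are thus products over the trees of the forest. A tree with $p$ vertices and color classes of sizes $i$ and $p-i$ gives, respectively,

$$2\operatorname{Re}(\zeta^i\bar\zeta^{\,p-i})\qquad\text{and}\qquad m(m-1)^{p-1}(2a/m)^p=2a^p\vartheta^{p-1},$$

where $\vartheta:=2(1-1/m)\ge1$. For $p=1$, both numbers equal $2a$. For $p\ge2$, the first has modulus at most $2a^p\vartheta^{p/2}\le2a^p\vartheta^{p-1}$. □

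**Lemma 3.4.** *Let $0<\sigma\le1/100$. There is a positive measure $\omega_\sigma$ on $\mathcal C$, of total mass between $1/4$ and $1$, such that*

$$\omega_\sigma(\{|\zeta|<\gamma\})\le\frac{3\gamma}{2\sigma},\qquad0<\gamma\le1,\tag{3.9}$$

*and every forward polynomial $q$ satisfies*

$$\int\log|q|\,d\omega_\sigma+65\sigma\log q(\sigma)\ge0.\tag{3.10}$$

*Proof.* Write $a=\operatorname{Re}\zeta$ and $W=\zeta^2-2\sigma\zeta$, and put $\Lambda:=\{a>0,\ \operatorname{Re}W\ge0\}$. On $\Lambda$ we have $a\ge2\sigma$, so $\Lambda$ is closed. Let $\Omega$ be the component containing $\sigma$ of the open set

$$\{|1+\zeta|>1,\ |\zeta|<1/2\}\setminus\Lambda,$$

and let $\omega$ be its harmonic measure at $\sigma$. Split $\partial\Omega$ into $\Sigma_1:=\partial\Omega\cap\mathcal C$, $\Sigma_2:=\partial\Omega\cap\Lambda$, and the remainder $\Sigma_3\subset\{|\zeta|=1/2\}$. Define $\omega_\sigma:=\omega|_{\Sigma_1}$.

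The Poisson kernel of $\{|1+\zeta|>1\}$ at $\sigma$ is at most $3/\sigma$, and the arc $\mathcal C\cap\{|\zeta|<\gamma\}$ has normalized length at most $\gamma/2$. This proves (3.9).

If $\zeta\in\overline\Omega$ and $a\le0$, then $|a|\le|\zeta|^2/2$, so

$$\operatorname{Re}W=2a^2-|\zeta|^2+2\sigma|a|\le-|\zeta|^2/2.$$

With the definition of $\Lambda$, this gives $\operatorname{Re}W\le0$ throughout $\overline\Omega$. Since $|W|\le1/2$ there,

$$|W|^2=2(\operatorname{Re}W)^2-\operatorname{Re}(W^2)\le-\operatorname{Re}W-\operatorname{Re}(W^2).$$

Harmonicity gives $\int\operatorname{Re}W\,d\omega=-\sigma^2$ and $\int\operatorname{Re}(W^2)\,d\omega=\sigma^4$. Also, $|W|\ge1/8$ on $\Sigma_3$. Consequently,

$$\int_{\Sigma_1}|\zeta|^2\,d\omega\le2\sigma^2,\qquad\omega(\Sigma_3)\le64\sigma^2.\tag{3.11}$$

On $\Sigma_1$ we have $a=-|\zeta|^2/2$. From $\int a\,d\omega=\sigma$ and (3.11), we get $2\sigma\,\omega(\Sigma_2)\le\sigma+33\sigma^2$. Therefore $\omega(\Sigma_1)\ge1/2-17\sigma-64\sigma^2\ge1/4$.

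It remains to prove (3.10). Put $\beta:=\sigma^{-1}\log q(\sigma)\ge0$. The subharmonic function $v:=\log|q|-\beta a$ vanishes at $\sigma$. We bound it on each part of the boundary.

- On $\Sigma_1$, we have $v=\log|q|+\beta|\zeta|^2/2$.
- On $\Sigma_2$, take $m=\lceil a/\sigma\rceil\ge2$. Then $|\zeta|^2\le2a^2-2\sigma a\le2(1-1/m)a^2$ and $2a/m\ge\sigma$. Lemma 3.3 gives $\log|q(\zeta)|\le\frac m2\log q(2a/m)\le\beta a$, so $v\le0$.
- On $\Sigma_3$, we have $\log|q|\le\log q(1/2)\le\beta/2$ by Lemma 3.3(i), so $v\le\beta$.

By (3.11), $0\le\int v\,d\omega\le\int\log|q|\,d\omega_\sigma+65\beta\sigma^2$, which is (3.10). □

**Theorem 3.2.** *For every $\kappa\ge125$, there are a linear isometry $T$ of a real Hilbert space, satisfying (1.2) with $F=\{0\}$, and a unit vector $x_0$ such that every sequence of the form (1.3), with $t_{k,i}\ge0$ and $\alpha_k\ge0$, satisfies*

$$d(x_n)\ge\exp\big(-80\,n\,\kappa^{-4/3}\big),\qquad n\ge0.$$

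*Proof.* Put $\gamma:=1/\kappa$, $\sigma:=\gamma^{2/3}/4\le1/100$ and $\Gamma:=\mathcal C\cap\{|\zeta|\ge\gamma\}$. The Green function of the complement of $\Gamma$, with pole at infinity, is

$$G(\zeta)=\log\max_\pm\frac{\big|2+\zeta\pm\sqrt{\zeta^2+\gamma^2(1+\zeta)}\big|}{\sqrt{4-\gamma^2}}.$$

Indeed, the two quotients are equal exactly on $\Gamma$, where both equal $1$. The triangle inequality gives $G(\zeta)\le|\zeta|+\gamma$ for $|\zeta|\le1$.

Let $\pi$ be $\omega_\sigma$ plus an atom of mass $65\sigma$ at $\sigma$. Since $G=0$ on $\Gamma$, (3.9) and $\gamma^{1/3}\le1/5$ give

$$\int G\,d\pi\le\frac{3\gamma^2}\sigma+65\sigma(\sigma+\gamma)\le20\gamma^{4/3}.$$

For $\zeta\notin\Gamma$, let $H_\zeta$ be the harmonic measure of the complement of $\Gamma$ at $\zeta$. For $\zeta\in\Gamma$, let it be the unit mass at $\zeta$. The measure $\hat\pi:=\int H_\zeta\,d\pi(\zeta)$ is carried by $\Gamma$ and has mass at least $1/4$. Normalize it to a probability measure $\mu$, and take $T=T_\mu$ and $x_0=1$. Since $|\zeta|\ge\gamma$ on $\Gamma$, (1.2) holds with $F=\{0\}$.

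We know that $x_n$ is a forward polynomial $q$ of degree at most $n$. The function $\log|q|-nG$ is subharmonic off $\Gamma$, including at infinity. Hence

$$\log|q(\zeta)|-nG(\zeta)\le\int\log|q|\,dH_\zeta.$$

Integrating with respect to $\pi$ and using (3.10), we get $\int\log|q|\,d\hat\pi\ge-20n\gamma^{4/3}$. Jensen's inequality now gives

$$\log\|x_n\|\ge\int\log|q|\,d\mu\ge-80n\gamma^{4/3}.\qquad\square$$

Combining the two theorems, with $\theta=\theta_0$, gives the exact order.

**Corollary 3.1.** *Let $N(\kappa,\varepsilon)$ be the least $n$ for which some rule for choosing non-negative parameters in (1.3) guarantees $d(x_n)\le\varepsilon d(x_0)$ for all non-expansive operators satisfying (1.2) and all starting points. The rule may depend on $\kappa$ and on the iterates. For $\kappa\ge125$ and $0<\varepsilon\le1/2$,*

$$\tfrac1{80}\,\kappa^{4/3}\log(1/\varepsilon)\le N(\kappa,\varepsilon)\le C\kappa^{4/3}\log(1/\varepsilon).$$

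The next two results explain why the conditions in [3–8] cannot produce this gain.

**Proposition 3.1.** *Fix non-negative numbers $t_{k,i}$ and $\alpha_k$. Suppose that (1.3) generates bounded sequences for all non-expansive operators with a fixed point and all starting points. Then, for every $\kappa\ge1200$, some linear isometry satisfying (1.2) and some $x_0$ give*

$$\liminf_{n\to\infty}d(x_n)^{1/n}\ge\exp(-C\kappa^{-2}).$$

*Proof.* For linear $T$, we have $x_n=q(T-I)x_0$, where $q$ is a forward polynomial of order $n$ that does not depend on $T$. Apply the uniform boundedness principle to $T_\mu$, with $\mu$ the normalized arc length on $\mathcal C$. This gives a number $Y\ge1$, independent of $n$, with $|q|\le Y$ on $\mathcal C$. By the maximum principle, $q(\sigma)\le Y(1+\sigma)^n$ for $\sigma>0$.

Take $\gamma=1/\kappa$ and $\sigma=12\gamma$, and let $\Gamma$ be as above. By (3.9), $\omega_\sigma(\mathcal C\setminus\Gamma)\le1/8$, so $\omega_\sigma(\Gamma)\ge1/8$. By (3.10),

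$$\int_\Gamma\log|q|\,d\omega_\sigma\ge-\log Y-65\sigma^2n.$$

Now let $\mu$ be the normalization of $\omega_\sigma|_\Gamma$, and take $T=T_\mu$ and $x_0=1$. Jensen's inequality gives $d(x_n)\ge Y^{-8}\exp(-520\sigma^2n)$. □

For one-step inertia, it is enough to use a plane rotation, the extremal example for the proximal point method in [24].

**Proposition 3.2.** *Let $\kappa\ge1$, and let $T$ be the rotation of the plane by the angle $\varphi=2\arcsin(1/(2\kappa))$. Then (1.2) holds, and every sequence (1.1) with $t_k\ge0$ satisfies*

$$d(x_n)\ge\Big(1-\frac1{4\kappa^2}\Big)^{n/2}d(x_0).$$

*Proof.* We have $|y-T(y)|=|y|/\kappa$, which gives (1.2). Identify the plane with $\mathbb C$, and put $\varrho:=\cos(\varphi/2)\ge1/2$ and $[a,b]:=\operatorname{Re}(e^{-i\varphi/2}a\bar b)$. Then

$$[a,a]=\varrho|a|^2,\qquad|[a,b]|\le|a||b|,\qquad[T(y)-y,y]=0.$$

Let $v_k:=x_k-x_{k-1}$, and suppose that $[v_k,x_k]\ge0$, as is true for $k=0$. With $a:=t_kv_k$ and $b:=\alpha_k(T(y_k)-y_k)$, we have

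$$[v_{k+1},y_k]=[a,x_k+a]\ge\varrho|a|^2,\qquad[v_{k+1},x_{k+1}]\ge\varrho|a|^2-|a||b|+\varrho|b|^2\ge0.$$

By induction, both inequalities hold for all $k$. Hence $[y_{k+1},y_k]\ge[x_{k+1},y_k]=\varrho|y_k|^2$. It follows that $|x_{k+1}|$ and $|y_{k+1}|$ are both at least $\varrho|y_k|$, and $\varrho^2=1-1/(4\kappa^2)$. □

**Remark 3.2.** By (2.1) and Proposition 3.2, no value of the control factor $c$ discussed in [8] gives (1.1) a better worst-case rate under (1.2) than the choice $c=0$, $\alpha_k\equiv1/2$. Table 1 summarizes the comparison.

TABLE 1. Best worst-case number of iterations per halving of the error under (1.2), in the long run and for large $\kappa$

| Class of methods | Order | Source |
|---|---|---|
| (1.1), any non-negative factors | $\kappa^2$ | (2.1), Proposition 3.2 |
| (1.3), fixed factors that converge for all non-expansive operators with a fixed point | $\kappa^2$ | (2.1), Proposition 3.1 |
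| (1.3), any non-negative factors | $\kappa^{4/3}$ | Theorems 3.1 and 3.2 |
| Restarted Halpern iteration, outside (1.3) | $O(\kappa)$ | [13, 14] |

## 4. CONCLUSIONS

For non-expansive operators with a linear error bound of known constant $\kappa$, non-negative inertia lowers the cost of the KM iteration from $\kappa^2\log(1/\varepsilon)$ to $\kappa^{4/3}\log(1/\varepsilon)$, and no further. The factors that achieve this order are iterate-free and have a small sum. The gain comes from how they are spread over earlier steps, and it cannot be obtained by enlarging a single factor.

## APPENDIX

We prove Lemma 3.2. All terms of (3.1) vanish at $w=1$, so let $|w|=1$ and $w\ne1$. Put $V:=P^2+3P^3$. Since $wQ=1-(\ell+1)\Delta Q$,

$$-K\Delta=-\Delta V+\frac{\ell+1}{L^2}(1-P)^2(1+3P)Q.\tag{A.1}$$

For the first term, put $Z:=L\Delta$ and $r:=|Z|^2$. Then

$$\operatorname{Re}Z=\frac r{2L},\qquad\operatorname{Re}(Z^2)=\frac{r^2}{2L^2}-r,\qquad|P|^{-2}=1+r+\frac rL,\qquad|1-P|^2=r|P|^2.$$

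Moreover,

$$\begin{aligned}L|P|^{-6}\Delta V&=(4Z+Z^2)(1+\bar Z)^3\\&=4Z+Z^2+12r+3rZ+12r\bar Z+4r\bar Z^2+3r^2+r^2\bar Z.\end{aligned}$$

The real part of this expression is $r\big(11-r+O((1+r)^2/L)\big)$. Here and below, the implied constants are absolute. Since $(1+r)|P|^2=1+O(1/L)$, we obtain

$$-\operatorname{Re}(\Delta V)=\frac{|1-P|^2}L\big(|P|^2-12|P|^4+O(1/L)\big).$$

For the second term of (A.1), considering the cases $|P|\le1/2$ and $|P|>1/2$ separately shows that

$$\Big|\frac{1-P}{1-\bar P}-1\Big|\le4|P|.$$

Hence $(1-P)^2(1+3P)=|1-P|^2(1+O(|P|))$, and

$$-\operatorname{Re}(K\Delta)=|1-P|^2\Big(\frac{|P|^2-12|P|^4}L+\frac{\ell+1}{L^2}\operatorname{Re}Q+O\big(L^{-2}+\ell^{-2}|P|\big)\Big).$$

This gives the upper bound in (3.1). For the lower bound, note that

$$\operatorname{Re}Q\ge|Q|^2=\frac1{1+\ell(\ell+1)|\Delta|^2}\ge1-2\ell^2|\Delta|^2.$$

Since $\ell^3=L^2$, it follows that $(\ell+1)L^{-2}\operatorname{Re}Q\ge\ell^{-2}-2|\Delta|^2$. By Young's inequality, the error term has modulus at most $|P|^2/(2L)+CL^{-5/3}$. For large $L$, we have $CL^{-5/3}\le\frac12L^{-4/3}=\frac12\ell^{-2}$. Together with $|1-P|\le1$, this proves (3.1).

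Finally, $K\Delta=L^{-1}wQ(1-P)(P+3P^2)$. Its coefficients are bounded in modulus by those of $L^{-1}wQ(1+P)(P+3P^2)$. At $w=1/\lambda$, we have $w\le3/2$, $P=2$ and $0<Q\le2$. Thus $\sum_j|c_j|\lambda^{-j}\le126/L$, and

$$\sum_{j>i}|c_j|\le\frac{126\lambda^i}L\le378\rho_i.\qquad\square$$

## REFERENCES

[1] M.A. Krasnosel'skiĭ, Two remarks on the method of successive approximations, Uspekhi Mat. Nauk 10 (1955), 123-127.

[2] W.R. Mann, Mean value methods in iteration, Proc. Amer. Math. Soc. 4 (1953), 506-510.

[3] F. Alvarez, H. Attouch, An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping, Set-Valued Anal. 9 (2001), 3-11.

[4] P.E. Maingé, Convergence theorems for inertial KM-type algorithms, J. Comput. Appl. Math. 219 (2008), 223-236.

[5] R.I. Boţ, E.R. Csetnek, C. Hendrich, Inertial Douglas-Rachford splitting for monotone inclusion problems, Appl. Math. Comput. 256 (2015), 472-487.

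[6] Y.D. Dong, New inertial factors of the Krasnosel'skiĭ-Mann iteration, Set-Valued Var. Anal. 29 (2021), 145-161.

[7] J.J. Maulén, I. Fierro, J. Peypouquet, Inertial Krasnoselskii-Mann iterations, arXiv:2210.03791.

[8] Y.D. Dong, Q. Luo, On an inertial Krasnosel'skiĭ-Mann iteration, Appl. Set-Valued Anal. Optim. 6 (2024), 103-112.

[9] P.L. Combettes, L.E. Glaudin, Quasi-nonexpansive iterations on the affine hull of orbits: from Mann's mean value algorithm to inertial methods, SIAM J. Optim. 27 (2017), 2356-2380.

[10] Q.L. Dong, J.Z. Huang, X.H. Li, Y.J. Cho, Th.M. Rassias, MiKM: multi-step inertial Krasnosel'skiĭ-Mann algorithm and its applications, J. Global Optim. 73 (2019), 801-824.

[11] J. Liang, J. Fadili, G. Peyré, Convergence rates with inexact non-expansive operators, Math. Program. 159 (2016), 403-434.

[12] C. Poon, J. Liang, Trajectory of alternating direction method of multipliers and adaptive acceleration, Proc. NeurIPS, 2019.

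[13] F. Lieder, On the convergence rate of the Halpern-iteration, Optim. Lett. 15 (2021), 405-418.

[14] J. Park, E.K. Ryu, Exact optimal accelerated complexity for fixed-point iterations, Proc. ICML, 2022.

[15] D. Applegate, O. Hinder, H. Lu, M. Lubin, Faster first-order primal-dual methods for linear programming using restarts and sharpness, Math. Program. 201 (2023), 133-184.

[16] G. Zhang, Y. Wang, On the suboptimality of negative momentum for minimax optimization, Proc. AISTATS, 2021.

[17] H. Shugart, J.M. Altschuler, Negative stepsizes make gradient-descent-ascent converge, arXiv:2505.01423.

[18] N. Golowich, S. Pattathil, C. Daskalakis, Tight last-iterate convergence rates for no-regret learning in multi-player games, arXiv:2010.13724.

[19] G.J. Minty, Monotone (nonlinear) operators in Hilbert space, Duke Math. J. 29 (1962), 341-346.

[20] L. Lessard, B. Recht, A. Packard, Analysis and design of optimization algorithms via integral quadratic constraints, SIAM J. Optim. 26 (2016), 57-95.

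[21] T. Ransford, Potential Theory in the Complex Plane, Cambridge University Press, 1995.

[22] R.S. Burachik, B.F. Svaiter, ε-enlargements of maximal monotone operators in Banach spaces, Set-Valued Anal. 7 (1999), 117-132.

[23] S.M. Robinson, Some continuity properties of polyhedral multifunctions, Math. Programming Stud. 14 (1981), 206-214.

[24] G. Gu, J. Yang, Optimal nonergodic sublinear convergence rate of proximal point algorithm for maximal monotone inclusion problems, arXiv:1904.05495.
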